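# Efficient Inference in the Poisson Lognormal Model with Nearly as Many Variables as Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson lognormal (PLN) model describes $p$ correlated counts through a latent Gaussian vector. With an unrestricted covariance it has about $p^2/2$ parameters, often far more than the number $n$ of samples. Existing confidence intervals are justified for fixed $p$, and those based on variational inference target a pseudo-true value. We determine, up to an arbitrarily small power of $n$, the largest dimension in which fully efficient inference is possible. If $p\le n^{1-\varepsilon}$, a polynomial-time estimator of any regression coefficient, latent covariance or precision entry is asymptotically normal around the true value and attains the Cramér–Rao bound of the exact likelihood. Its confidence intervals are uniformly valid. Neither sparsity nor growing counts are required. If $p$ is at least proportional to $n$, no estimator attains this bound uniformly, even for one regression coefficient.

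## 1 Introduction

Species surveys and single-cell sequencing experiments produce tables of counts with $n$ samples and $p$ correlated variables. The analyst wants to know how covariates affect each variable, how the variables depend on one another, and how precise the answers are.

The Poisson lognormal model (Aitchison and Ho, 1989) expresses the first two questions through a regression matrix $B$ and a latent covariance $\Sigma$. Its likelihood is a $p$-dimensional integral, so it is usually fitted by variational approximation (Chiquet et al., 2021). Batardière et al. (2024) equip this fit with sandwich confidence intervals. For fixed $p$, they obtain asymptotic normality around the maximizer of the expected variational bound, and they leave open whether that maximizer is the true parameter. Their application has $n=5000$ and $p=300$, hence about 46,000 parameters.

Their work raises a more basic question. In such a regime, can any tractable method give intervals that cover the true parameter and whose length is set by the exact Fisher information? The classical answer is a Newton step from a preliminary estimator. Its justification fails once $p\gg\sqrt n$. The preliminary error then has Euclidean norm of order $p/\sqrt n$, and the fitted and true laws of a single sample need not be close.

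We answer the question for bounded covariates and a covariance with bounded spectrum.

- If $p\le n^{1-\varepsilon}$, the Cramér–Rao bound is attained in polynomial time, with valid intervals, for every linear functional of $(B,\Sigma)$ and every entry of $\Sigma^{-1}$ (Theorem 1 and Corollary 1). The number of parameters may be of order $n^{2-2\varepsilon}$.
- If $p\ge\varkappa n$ for some $\varkappa>0$, the worst-case risk of every estimator of a regression coefficient exceeds that bound by a constant factor (Theorem 2).

The construction rests on the following fact. The mean of *any* bounded statistic is a function of $(B,\Sigma)$ whose derivatives have dimension-free Hilbert–Schmidt norms. Such a mean can be estimated accurately even when the parameter cannot. We use this to simulate a posterior sampler, with fresh data at every transition, which yields the efficient score. We use it again to centre that score.

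**Related works.** Hall et al. (2011) justify variational inference in a Poisson mixed model with a scalar random effect and a growing number of replicates. Westling and McCormick (2019) propose a one-step correction of variational estimators, and Balke et al. (2026) correct them by indirect inference. Stoehr and Robin (2024) develop Monte Carlo likelihood and composite likelihood methods for the PLN model. To our knowledge, the guarantees for all these methods concern a parameter of fixed dimension. For growing $p$, Xiao et al. (2021) prove convergence rates and support recovery for a PLN moment estimator, but not efficiency. The high-dimensional theories of Cui and Xu (2026) and Huang and Gu (2026) concern factor models, where many responses share a few latent variables. Here each latent coordinate is measured by a single count.

When the Gaussian vector is observed, Koltchinskii and Zhilova (2021) and Koltchinskii (2022) estimate smooth functionals efficiently for $p\le n^{1-\varepsilon}$. The general debiasing methods of Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) retain the first-order variance of their base estimator. They therefore need an efficient base estimator, which is what the PLN model lacks.

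We borrow several devices. Jackknife extrapolation is used as in Koltchinskii (2022), and Taylor debiasing with independent copies as in Koltchinskii and Li (2023). That a new sample can be imitated without learning its law is the idea behind sample amplification (Axelrod et al., 2020). Our sampler uses the Gaussian splitting of split Gibbs methods (Vono et al., 2022). Subtracting an estimated covariance from injected noise comes from stochastic gradient sampling (Vollmer et al., 2016; Das et al., 2023).

Section 2 sets up the model, and Section 3 bounds its Fisher information. Section 4 constructs the estimator, and Section 5 proves the lower bound. The appendices contain the longer computations.

**Notations.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean (Hilbert–Schmidt) norm and inner product of vectors, matrices and tensors. The operator norm is $\|\cdot\|_{\rm op}$, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. The entrywise product is $\odot$, and $\mathcal S^p$ is the space of symmetric matrices. Constants $C$ may depend on the quantities $m,K,\varepsilon$ below and on the order of a moment or derivative, but not on $n$, $p$ or the parameter. Bounds involving $q$ hold for every fixed $q\ge2$, and $n$ is assumed large. A quantity is *negligible* if it is $O(n^{-D})$ for every $D$. An event is *overwhelming* if its complement has negligible probability.

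## 2 Preliminaries

### 2.1 Model

We observe $n$ independent copies of $(x,o,Y)$, with covariates $x\in\mathbb R^m$, offsets $o\in\mathbb R^p$ and

$$
W\mid x,o\sim\mathcal N(\mu,\Sigma),\qquad \mu=o+B^\top x,\qquad Y_j\mid W,x,o\sim\mathcal P(e^{W_j})\ \text{ independently}.
$$

The parameter is $\theta=(B,\Sigma)\in\mathbb H=\mathbb R^{m\times p}\times\mathcal S^p$, and $\Omega=\Sigma^{-1}$. We call $(x,o)$ the design. The number $m$ and a known constant $K\ge2$ are fixed.

**Assumptions**

- **(A1)** The law of the design does not depend on $\theta$. It satisfies $|x|\le K$, $\max_j|o_j|\le K$ and $\mathbb E xx^\top\succeq I/K$. There is an intercept: $\iota^\top x=1$ for a known vector $\iota$.
- **(A2)** $\theta$ belongs to $\Theta=\{\max_j|B_j|\le K,\ I/K\preceq\Sigma\preceq KI\}$.

Note that $|\iota|^2\le K$. Put $\beta_j=B_j+\iota\Sigma_{jj}/2$ and $\Gamma_{jk}=e^{\Sigma_{jk}}-1$. Given the design,

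$$
\lambda_j:=\mathbb EY_j=e^{o_j+x^\top\beta_j},\qquad \mathbb E[Y_jY_k-\mathbf 1_{j=k}Y_j]=\lambda_j\lambda_k(1+\Gamma_{jk}).\tag{1}
$$

Each moment of $Y_j$ is bounded. The rows of $\Gamma$ have bounded Euclidean norm, because $|\Gamma_{jk}|\le C|\Sigma_{jk}|$.

With $\delta=1/(2K)$, we split the latent vector into independent parts:

$$
W=U+\sqrt\delta\,G,\qquad U\sim\mathcal N(\mu,\Sigma-\delta I),\quad G\sim\mathcal N(0,I).\tag{2}
$$

### 2.2 A moment inequality

Fix the designs of any number of samples. *Column $j$* is the collection of their variables $(W_{ij},Y_{ij})$.

**Lemma 1.** (i) *Let $f\in L^q$ be a function of the columns, and let $f^{(j)}$ be any function of the columns other than $j$. Then*
$$\|f-\mathbb Ef\|_q^2\le C\sum_j\|f-f^{(j)}\|_q^2 .$$

(ii) *Suppose that $R_j,R'_j,Q_j$ depend only on column $j$ and have bounded moments of every order, and that $|\mathbb ER|,|\mathbb ER'|\le C$. Put $V=RR'^\top-\operatorname{Diag}(Q)$. For every vector $a$ and matrix $A$,*
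$$\|a^\top R\|_q\le C|a|,\qquad\|\langle A,V-\mathbb EV\rangle\|_q\le C|A|.$$

*Proof.* Apply (2) to every sample. Given $U$, the columns are independent. Reveal them in order. The $j$th martingale increment of $f$ has $L^q$ norm at most $2\|f-f^{(j)}\|_q$. The Burkholder and Minkowski inequalities give the bound for $f-\bar f$, where $\bar f=\mathbb E[f\mid U]$. Moreover,
$$\nabla_{U_{\cdot j}}\bar f=\delta^{-1/2}\,\mathbb E[(f-f^{(j)})G_{\cdot j}\mid U].$$
By Bessel's inequality, its squared norm is at most $\delta^{-1}\mathbb E[(f-f^{(j)})^2\mid U]$. The covariance of $U$ is bounded by $KI$, so the Gaussian inequality $\|\bar f-\mathbb E\bar f\|_q\le C\|\nabla\bar f\|_q$ (Pisier, 1986) completes (i).

The linear bound in (ii) follows by deleting the $j$th summand. For the quadratic bound, delete row and column $j$ of $A$. The difference is
$$R_j\sum_kA_{jk}R'_k+R'_j\sum_{k\ne j}A_{kj}R_k-A_{jj}Q_j.$$
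By Hölder's inequality and the linear bound, its $L^q$ norm is at most $C(|A_{j\cdot}|+|A_{\cdot j}|)$. ∎

## 3 Fisher Information

Let $S=\nabla_\theta\log p_\theta(Y\mid x,o)$ be the exact score and $\mathcal I=\mathbb E[S\otimes S]$ the Fisher information. For $u=(u_B,u_\Sigma)\in\mathbb H$, write $S_u=\langle u,S\rangle$. The Cramér–Rao bound for estimating $\langle c,\theta\rangle$ is $\sigma^2(\theta)/n$, where
$$\sigma^2(\theta)=\langle c,\mathcal I^{-1}c\rangle .$$
The results of this section hold for every $p$.

**Proposition 1 (Score).** *We have $S_u=\mathbb E[\Psi_u\mid x,o,Y]$, where*
$$\Psi_u=x^\top u_B(Y-e^W)+\tfrac12\big\langle u_\Sigma,\ (Y-e^W)(Y-e^W)^\top-\operatorname{Diag}(e^W)\big\rangle .$$
*Given any design, $\|S_u\|_q\le\|\Psi_u\|_q\le C|u|$.*

*Proof.* The likelihood is $\mathbb EL(W)$ with $L(w)=\prod_j e^{y_jw_j-e^{w_j}}/y_j!$. By the heat equation, its derivative along $u$ is $\mathbb E[x^\top u_B\nabla L+\frac12\langle u_\Sigma,\nabla^2L\rangle]$, which equals $\mathbb E[L\Psi_u]$. Since $\Psi_u$ is centred, Lemma 1 and Jensen's inequality give the bounds. ∎

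The function $\Psi_u$ does not involve $\theta$, so evaluating the score only requires posterior draws of $W$.

**Proposition 2 (Dimension-free information).** *For every $u$, $\ |u|^2/C\le\langle u,\mathcal Iu\rangle\le C|u|^2$.*

*Proof.* The upper bound is in Proposition 1. For the lower bound, freeze $\lambda$ at its true value and put $R_j=Y_j/\lambda_j-1$ and $V=RR^\top-\operatorname{Diag}(Y_j/\lambda_j^2)$. Given the design, $xR^\top$ and $V$ have the constant means $0$ and $\Gamma$. By Lemma 1, their covariance operators are bounded. Hence
$$|\mathbb E[xR^\top S_u]|+|\mathbb E[VS_u]|\le C\|S_u\|_2 .$$
Let $b_j=u_{B,j}+\iota u_{\Sigma,jj}/2$ and $d_j=\mathbb E[x]^\top b_j$. Differentiating (1) along $u$ gives
$$\mathbb E[xR_jS_u]=\mathbb E[xx^\top]b_j,\qquad \mathbb E[V_{jk}S_u]=e^{\Sigma_{jk}}u_{\Sigma,jk}+\Gamma_{jk}(d_j+d_k).$$
The first identity yields $|b|+|d|\le C\|S_u\|_2$. The rows of $\Gamma$ are bounded and $e^{\Sigma_{jk}}\ge e^{-K}$, so the second yields $|u_\Sigma|\le C\|S_u\|_2$. The bound on $|u_B|$ follows. ∎

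## 4 Efficient Estimation

Throughout this section, $0<\varepsilon<1$ and $p\le n^{1-\varepsilon}$. Set
$$\gamma=\varepsilon/10,\quad \rho=n^{-\varepsilon/3},\quad M=n^\gamma,\quad T=\lceil\log^2n\rceil,\quad J=\lceil3/\varepsilon\rceil,$$
and let $N$ be the smallest multiple of $J!$ exceeding $n^{1-2\gamma}$. Then

$$
p\log^4 n/N\le\rho^2,\qquad\rho^J\le1/n.\tag{3}
$$

### 4.1 Pilot estimators

We start from a very noisy estimator that is almost unbiased and has bounded fluctuations in every direction. It is constructed in Appendix A.

**Proposition 3 (Pilot).** *From at most $Cn^\gamma$ samples one can compute $\vartheta\in\mathbb H$ such that*
$$|\mathbb E\vartheta-\theta|\le Cn^{-2},\qquad\|\langle u,\vartheta-\theta\rangle\|_q\le C|u|\quad\text{for all }u\in\mathbb H .$$

Disjoint groups of samples give independent pilots $\vartheta_1,\vartheta_2,\dots$ We write $\bar\vartheta_N=(\bar B_N,\bar\Sigma_N)$ for the average of the first $N$. A *batch* is a set of at most $27N$ pilots. The procedure uses $O(\log^4n)$ disjoint batches, hence $O(n^{1-\gamma}\log^4n)$ samples. The remaining $n_0$ samples, indexed by $i\le n_0$, form the *main sample*.

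### 4.2 Means of bounded statistics

Consider a function $F$ of a pair $z=(\nu,A)$, where $\nu$ lies in a Euclidean space and $A\in\mathcal S^p$. It may be vector-valued. We call $F$ *$M$-smooth at $z$* if $|F|\le CM$ everywhere and, for some constant $a>0$ and every $k$,
$$|D^kF(\nu',A')|\le C_kM\quad\text{whenever }\|A'-A\|_{\rm op}<a .$$
The norm on the left is the Hilbert–Schmidt norm of the whole derivative tensor.

Let $\Phi_f(\nu,A)$ be the mean of $f$ under $\mathcal N(\nu,A)$. If $A$ is not positive definite, we interpret this law as the point mass at zero.

**Lemma 2.** *If $f$ is measurable with $|f|\le M$, and $A\succeq I/C$, then $\Phi_f$ is $M$-smooth at $(\nu,A)$.*

*Proof.* Let $H_k$ be the $k$th Hermite tensor. Then
$$\nabla_\nu^k\Phi_f=(A^{-1/2})^{\otimes k}\,\mathbb E[f(\nu+A^{1/2}G)H_k(G)].$$
For every tensor $\mathsf T$, $\mathbb E\langle\mathsf T,H_k(G)\rangle^2\le k!|\mathsf T|^2$. By duality, the expectation above has norm at most $\sqrt{k!}\,M$. The identity $\nabla_A\Phi_f=\frac12\nabla^2_\nu\Phi_f$ handles all other derivatives. ∎

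For a function $F$ on $\mathbb H$, define the jackknife extrapolations
$$\widehat F=\sum_{l=1}^J(-1)^{l-1}\binom Jl F(\bar\vartheta_{N/l}),\qquad\tilde\theta=\sum_{l=1}^J(-1)^{l-1}\binom Jl\bar\vartheta_{N/l}.$$
The next two propositions are proved in Appendix B.

**Proposition 4 (Plug-in and jackknife).** *Let $F$ be deterministic and $M$-smooth at $\theta$. Then*

(a) $\|F(\bar\vartheta_N)-F(\theta)\|_2\le CM\rho$;

(b) *if $F$ is real-valued,* $\|\widehat F-F(\theta)-\langle\nabla F(\theta),\tilde\theta-\theta\rangle\|_2\le CM\rho/\sqrt N$.

*In addition, $\|\bar\Sigma_N-\Sigma\|_{\rm op}$ has $L^q$ norm at most $C\rho\log^2n$.*

**Proposition 5 (Gaussian law with unknown mean).** *Let $\kappa>0$ be a constant, and let $\mathcal L:\mathbb H\to\mathbb R^p$ be a known linear map. From one batch one can compute $(\hat\nu,\hat A)$ with the following property. If $\|\mathcal L\|_{\rm op}\le C\sqrt p\log^2n$, then for every deterministic $f$ with $|f|\le M$,*
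$$\|\Phi_f(\hat\nu,\hat A)-\Phi_f(\mathcal L\theta,\kappa I)\|_2\le CM\rho .$$

**Remark.** These bounds hold for one function at a time. The estimated and true Gaussian laws may be almost mutually singular. The test function must therefore be independent of the batch, and this is why each transition below gets its own batch.

### 4.3 Estimation of the score

We need a posterior sampler that uses $\theta$ only through Gaussian laws covered by Propositions 4 and 5. Put
$$\eta=\frac1K,\quad a_-=\frac{3\delta}2,\quad a_+=2K-\frac\delta2,\quad\alpha^2=\frac{\eta^2\delta}{a_+-a_-},\quad\kappa=\eta^2\delta(a_-a_+-2K\delta)>0 .$$
Given $(x,o,y)$ and a current vector $U$, one round consists of three steps.

1. Draw independent $W_j$ with densities proportional to $\exp\{y_jw-e^w-(w-U_j)^2/(2\delta)\}$.
2. Draw independent $G_-\sim\mathcal N(0,\Sigma-a_-I)$ and $G_+\sim\mathcal N(0,a_+I-\Sigma)$.
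3. With $v=\eta(W-U)+\alpha(G_+-G_-)$, replace $U$ by
$$U-\eta\delta(W-o)+\alpha(a_+G_--a_-G_+)+\mathcal N(\Sigma v+\eta\delta B^\top x,\ \kappa I).$$

The sampler starts at $U=0$, runs $T$ rounds, and outputs the vector $W$ from one last Step 1.

**Lemma 3.** *Fix the design and draw $y$ from the model. The total variation distance between the law of the output and the posterior of $W$ given $y$ has negligible $L^2$ norm. The event that $|v|\le\sqrt p\log^2n$ in every round is overwhelming.*

*Proof.* The vector $(a_+I-\Sigma)G_-+(\Sigma-a_-I)G_+$ has covariance $(a_+-a_-)(a_+I-\Sigma)(\Sigma-a_-I)$. Steps 2 and 3 therefore amount to

$$
U'=U+\eta\Sigma(W-U)-\eta\delta(W-\mu)+\mathcal N\big(0,\ \eta^2\delta(2KI-\Sigma)(\Sigma-\delta I)\big).\tag{4}
$$

Under (2), the law of $U$ given $(W,y)$ is Gaussian with mean $\bar U=W-\delta\Omega(W-\mu)$ and covariance $\Lambda=\delta(I-\delta\Omega)$. With $A=I-\eta\Sigma$, equation (4) reads
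$$U'-\bar U=A(U-\bar U)+\mathcal N(0,(I-A^2)\Lambda).$$
It thus preserves this conditional law. Step 1 draws from the law of $W$ given $(U,y)$, so the posterior is invariant.

Run a second chain $(U^*,W^*)$ started from the posterior. Couple the two by quantiles in Step 1 and by common Gaussian noise. The law of $W_j$ is stochastically increasing in $U_j$. The law of $W_j-U_j$ is stochastically decreasing in $U_j$, because the Poisson likelihood is log-concave in $w$. Hence $W-W^*=D(U-U^*)$ for a diagonal matrix $0\preceq D\preceq I$.

Put $\Sigma_\delta=\Sigma-\delta I$. By (4), one round multiplies $\Sigma_\delta^{-1/2}(U-U^*)$ by
$$(1-\eta\delta)I-\eta\Sigma_\delta^{1/2}(I-D)\Sigma_\delta^{1/2}.$$
This symmetric matrix has spectrum in $[0,1-\eta\delta]$. After $t$ rounds, therefore, $|U_t-U_t^*|\le C(1-\eta\delta)^t|U_0^*|$.

The laws in Step 1 form an exponential family with natural parameter $U/\delta$ and covariance at most $\delta I$. The divergence between two of them is thus at most $|U-U^*|^2/(2\delta)$, and Pinsker's inequality gives the first claim. Averaged over $y$, each $U_t^*$ and $W^*_t$ is Gaussian with bounded covariance and mean of norm at most $C\sqrt p$. Gaussian tails and the coupling give the second claim. ∎

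Now replace each Gaussian draw in Steps 2 and 3 by an estimated version, using a new batch for each. In Step 2, substitute $\bar\Sigma_N$ for $\Sigma$. In Step 3, use Proposition 5 with $\mathcal L\theta=\Sigma v+\eta\delta B^\top x$. Evaluate $\Psi_u$ at the output and clip it to $[-M,M]$. Let $h_u(x,o,y)$ be the mean of the result over the random draws of the sampler, with the batches held fixed.

**Proposition 6 (Estimated score).** *Put $r_n=M\rho\log^2n$. For every design and every fixed $u$ with $|u|\le C$,*
$$\|h_u(x,o,Y)-S_u(x,o,Y)\|_2\le Cr_n ,$$
*where the expectation is over the batches and an independent $Y$ drawn from the model.*

*Proof.* Let $P_1,\dots,P_L$ be the $L=O(T)$ successive kernels of the exact sampler, acting on all its current variables. Let $\hat P_1,\dots,\hat P_L$ be their estimated versions, and let $f$ be the clipped $\Psi_u$. Then
$$\hat P_1\cdots\hat P_Lf-P_1\cdots P_Lf=\sum_{l=1}^LP_1\cdots P_{l-1}(\hat P_l-P_l)f_l,\qquad f_l=\hat P_{l+1}\cdots\hat P_Lf .$$
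The function $f_l$ is bounded by $M$ and independent of $\hat P_l$. By Jensen's inequality, it suffices to bound $(\hat P_l-P_l)f_l$ at a state of the *exact* chain, which is independent of all batches.

Condition on that state and on $f_l$. For Step 1 the difference is zero. For Step 2, Lemma 2 and Proposition 4(a) bound it by $CM\rho$ in $L^2$. For Step 3, Proposition 5 gives the same bound outside the negligible event of Lemma 3. The sum is therefore $O(r_n)$ in $L^2$.

Finally, $P_1\cdots P_Lf-S_u$ is negligible in $L^2$. Lemma 3 controls the sampling error, and the moments in Proposition 1 control the clipping error. ∎

### 4.4 Asymptotic normality and efficiency

For a function $h$ with $|h|\le M$, define
$$F_h(\theta')=\frac1{n_0}\sum_{i\le n_0}\mathbb E_{\theta'}[h(x_i,o_i,Y)\mid x_i,o_i].$$
Set $F_h$ and $\nabla F_h$ to zero unless $\Sigma'\succeq\delta I$. Each summand has the form $\Phi_f(o_i+B'^\top x_i,\Sigma')$ with $|f|\le M$. By Lemma 2, both $F_h$ and $\nabla F_h$ are $M$-smooth at $\theta$.

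Fix $c\in\mathbb H$ with $|c|=1$. Let $C_0$ be the constant of Proposition 2 with $2K$ in place of $K$, and let $\Pi$ be the projection onto the ball of radius $C_0$. Starting from $u_0=0$, and using new batches for every function $h_{u_t}$ and every average $\bar\vartheta_N$, compute

$$
u_{t+1}=\Pi\Big(u_t+C_0^{-1}\big\{c-\nabla F_{h_{u_t}}(\bar\vartheta_N)\big\}\Big),\qquad 0\le t<T.\tag{5}
$$

Build $h=h_{u_T}$ from new batches, and compute $\tilde\theta$ and $\widehat F_h$ from one final batch. The estimators are

$$
\hat\tau=\langle c,\tilde\theta\rangle+\frac1{n_0}\sum_{i\le n_0}h(x_i,o_i,Y_i)-\widehat F_h,\qquad\hat\sigma^2=\max(\langle c,u_T\rangle,0).\tag{6}
$$

**Theorem 1 (Efficiency).** *Under (A1)–(A2), if $p\le n^{1-\varepsilon}$ and $|c|=1$, then*
$$\Big\|\sqrt n\,(\hat\tau-\langle c,\theta\rangle)-\frac1{\sqrt n}\sum_{i=1}^n\big\langle\mathcal I^{-1}c,\,S(x_i,o_i,Y_i)\big\rangle\Big\|_2+\|\hat\sigma^2-\sigma^2(\theta)\|_2\le Cn^{-\varepsilon/25}.$$
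*Consequently, uniformly in $p$, $\theta$, $c$ and the law of the design,*
$$\frac{\sqrt n(\hat\tau-\langle c,\theta\rangle)}{\sigma(\theta)}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{n\,\mathbb E(\hat\tau-\langle c,\theta\rangle)^2}{\sigma^2(\theta)}\to1,$$
*and Wald intervals with centre $\hat\tau$ and standard error $\hat\sigma/\sqrt n$ have asymptotically nominal coverage.*

*Proof.* Put $u^*=\mathcal I^{-1}c$, so that $|u^*|\le C_0$. Let $\mathcal I_0$ be the average conditional information over the main designs. With overwhelming probability, their Gram matrix is at least $I/(2K)$. Proposition 2, applied to the empirical design law, then places the spectrum of $\mathcal I_0$ in $[1/C_0,C_0]$. Also, $\|(\mathcal I_0-\mathcal I)u^*\|_2\le C/\sqrt n$, since this is an average of bounded, centred, independent vectors.

Let $d(f,g)^2$ be the average over the main designs of $\mathbb E_\theta[(f-g)^2\mid x_i,o_i]$, where only $Y$ is integrated. The gradient $\nabla F_f(\theta)$ is the average of $\mathbb E_\theta[fS\mid x_i,o_i]$. Proposition 1 and duality thus give

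$$
|\nabla F_f(\theta)-\mathcal I_0u|\le C\,d(f,S_u).\tag{7}
$$

Condition on the main designs, and assume that their Gram matrix is at least $I/(2K)$. Each step of (5) uses new batches, so Proposition 6, Proposition 4(a) and (7) show that $\|\nabla F_{h_{u_t}}(\bar\vartheta_N)-\mathcal I_0u_t\|_2\le Cr_n$. Since $\Pi$ is nonexpansive and fixes $u^*$,
$$\|u_{t+1}-u^*\|_2\le(1-C_0^{-2})\|u_t-u^*\|_2+Cr_n+|(\mathcal I_0-\mathcal I)u^*| .$$
Iterate this inequality and average over the designs. The exceptional designs contribute negligibly because $|u_T|\le C_0$. We obtain $\|u_T-u^*\|_2\le Cr_n$, which proves the claim about $\hat\sigma^2$. Propositions 1 and 6 and inequality (7) then give

$$
\|d(h,S_{u^*})\|_2+\|\nabla F_h(\theta)-c\|_2\le Cr_n.\tag{8}
$$

Now decompose
$$
\begin{aligned}
\hat\tau-\langle c,\theta\rangle={}&\Big\{\frac1{n_0}\sum_{i\le n_0}h(x_i,o_i,Y_i)-F_h(\theta)\Big\}+\langle c-\nabla F_h(\theta),\tilde\theta-\theta\rangle\\
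&-\big\{\widehat F_h-F_h(\theta)-\langle\nabla F_h(\theta),\tilde\theta-\theta\rangle\big\}.
\end{aligned}
$$
The final batch is independent of $F_h$. By (8) and Proposition 3, the second term has $L^2$ norm at most $Cr_n/\sqrt N$. By Proposition 4(b), so does the third. After multiplication by $\sqrt n$, both are $O(n^{2\gamma-\varepsilon/3}\log^2n)$.

The function $h$ does not depend on the counts of the main sample. Given the batches and the main designs, the first term is therefore an average of independent centred variables. By (8), it differs from $n_0^{-1}\sum_{i\le n_0}S_{u^*}(x_i,o_i,Y_i)$ by $O(r_n/\sqrt n)$ in $L^2$. Extending this average to all $n$ samples costs $O(\sqrt{n-n_0}/n)$. After multiplication by $\sqrt n$, that is $O(n^{-\gamma/2}\log^2n)$.

This proves the expansion. The consequences follow from the Berry–Esseen theorem, because $\|S_{u^*}\|_3\le C$ and $\sigma^2(\theta)\ge1/C$. ∎

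The edges of the latent network can be treated in the same way.

**Corollary 1 (Precision matrix).** *For unit vectors $a,a'\in\mathbb R^p$, the conclusions of Theorem 1 hold for an estimator of $a^\top\Omega a'$, with $c$ equal to the gradient of this functional at $\theta$.*

*Proof.* The matrix part of $c$ is the symmetric part of $-\Omega aa'^\top\Omega$, so $1/C\le|c|\le C$. From an additional batch, obtain $\Sigma_0$ by clipping the eigenvalues of $\bar\Sigma_N$ to $[1/K,K]$. Put $\Omega_0=\Sigma_0^{-1}$ and $\Delta=\Sigma-\Sigma_0$. Clipping at most doubles the operator norm error, so $\|\Delta\|_{\rm op}$ has $L^q$ norm at most $C\rho\log^2n$. The resolvent identity gives
$$a^\top\Omega a'=\sum_{k=0}^{2J}a^\top\Omega_0(-\Delta\Omega_0)^ka'+O_{L^2}(1/n).$$
The first two terms equal a known number plus $\langle c_0,\theta\rangle$, where $c_0$ is known and $\|c_0-c\|_q\le C\rho\log^2n$. Estimate them by Theorem 1, conditionally on $\Sigma_0$.

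In each term with $k\ge2$, replace the factors $\Delta$ by independent copies of $\bar\Sigma_N-\Sigma_0$. Replacing one factor produces an error $b^\top(\bar\Sigma_N-\Sigma)b'$, where $(b,b')$ is independent of that copy and $\||b||b'|\|_2\le C\rho\log^2n$. By Proposition 3, the total error is $O(\rho\log^2n/\sqrt N)$ in $L^2$. Finally, Proposition 2 allows $c_0$ to be replaced by $c$ in the expansion and in the variance. ∎

### 4.5 Effective computations

We count as one operation an arithmetic step, an evaluation of an elementary function, or a draw from a Poisson law or an explicit univariate log-concave law.

Formulas (5) and (6) require polynomially many values of $h_u$, $F_{h_u}$ and $\nabla F_{h_u}$. Each is the mean of a variable that can be simulated in polynomial time.

- For $h_u$, run the estimated sampler once.
- For $F_{h_u}(\theta')$, first draw a main design uniformly and draw $(W,Y)$ under $\theta'$.
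- For the gradient, also multiply by the Gaussian score of that $W$ at $\theta'$.

These variables have second moment at most $CM^2p^2\le Cn^2$. Averages of $n^4$ draws therefore have error $O(1/n)$ in $L^2$. The errors enter (5) and (6) additively and do not affect the proof. The estimators are thus computable in randomized polynomial time.

**Remark.** This is a result about what is attainable. The constants and the degree of the polynomial are large, and we do not claim that the procedure is competitive at current sample sizes. Assumption (A2) allows dense covariances, but it excludes factors whose variance grows with $p$.

## 5 Loss of Efficiency in Proportional Dimension

In this section the offsets are zero, and the law of $x$ is fixed and satisfies (A1). The target is $\tau(\theta)=c_1^\top B_1$ for a fixed unit vector $c_1\in\mathbb R^m$. Constants may depend on $c_1$ and on the law of $x$.

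We couple the first variable to the others with strength $\omega$, in an unknown direction. This lowers the Cramér–Rao bound by order $\omega^2$, but an estimator can gain only order $\omega^4n/p$.

Let $P(y;\mu,s)$ be the univariate PLN law with latent mean $\mu$ and variance $s$. Put $s_k=\partial_\mu^kP/P$ at $(\mu,s)=(0,1)$. In the model for $(x,Y_1)$ alone, the efficient influence function for $\tau$ at $(B_1,\Sigma_{11})=(0,1)$ is the score in some direction $(a,2b)$:
$$\phi=(a^\top x)s_1+bs_2,\qquad\sigma_0^2:=\mathbb E\phi^2=c_1^\top a>0 .$$
For $t\in\mathbb R$ and $v=(v_2,\dots,v_p)$, define $\theta_{t,v}$ by
$$W_1\mid x\sim\mathcal N(t\,a^\top x,\ 1+2bt),\qquad W_k=\omega v_kW_1+G_k\quad(k\ge2),$$
with independent standard normal $G_k$. Then $\tau(\theta_{t,v})=t\sigma_0^2$.

Call $v$ *typical* if $\big||v|-1\big|$ and $\max_k|v_k|$ are at most $p^{-1/4}$. For typical $v$ and sufficiently small $\omega$ and $t$, we have $\theta_{t,v}\in\Theta$.

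**Proposition 7 (Gain in the bound).** *There is $C_1$ such that, for every sufficiently small fixed $\omega>0$, as $p\to\infty$ and $t\to0$, uniformly over typical $v$,*
$$\sigma^2(\theta_{t,v})\le\sigma_0^2-\omega^2/C_1+o(1).$$

*Proof.* Let $\mathbb E_0$ denote expectation in the univariate model at $t=0$. Put
$$q=\phi s_1-(a^\top x)s_2-bs_3,$$
and let $g(x,\cdot)$ be the residual of $q(x,\cdot)$ after orthogonal projection onto $\operatorname{span}(1,s_1)$.

We first show that $\mathbb E_0g^2>0$. Let $k_1,k_2,k_3$ be the first three posterior cumulants of $W_1$ given $Y_1=y$. Differentiating $\log P$ gives
$$s_1=k_1,\qquad s_2-s_1^2=k_2-1,\qquad s_3-s_1s_2=k_3+2k_1(k_2-1).$$
Modulo $\operatorname{span}(1,s_1)$, the function $-q$ thus equals $(a^\top x)k_2+b(k_3+2k_1k_2)$. Laplace's method for the density proportional to $\exp(yw-e^w-w^2/2)$ gives $k_1\sim\log y$, $k_2\sim1/y$ and $k_3=o(1/y)$ as $y\to\infty$. So this expression tends to zero, and it is not identically zero when $a^\top x\ne0$. No nonzero element of $\operatorname{span}(1,s_1)$ tends to zero. Since $a\ne0$, we conclude that $\mathbb E_0[gq]=\mathbb E_0g^2>0$.

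Now work at $\theta_{t,v}$. Let $\phi_t$ be the univariate efficient influence function, and put $u=\mathcal I^{-1}\nabla\tau$, so that $|u|\le C$. The score $S_u$ is the projection of $\phi_t$ onto the space of all scores. Hence
$$D^2:=\|\phi_t-S_u\|_2^2=\sigma_0^2-\sigma^2(\theta_{t,v})+o(1).$$
The conditional mean of $S_u$ given $(x,Y_1)$ is the univariate score in direction $(u_{B,1},u_{\Sigma,11})$. By Proposition 2 with $p=1$,

$$
|(u_{B,1},u_{\Sigma,11})-(a,2b)|\le CD+o(1).\tag{9}
$$

Consider the statistic $Z=g(x,Y_1)\sum_{k\ge2}v_k(Y_k/\lambda_k-1)$. By Lemma 1, $\|Z\|_2\le C$. Write $\bar g(\mu,s)$ for the mean of $g(x,\cdot)$ under $P(\cdot\,;\mu,s)$. It is smooth, because $g$ grows at most logarithmically. Both $\bar g$ and $\partial_\mu\bar g$ vanish at $(0,1)$. Exponential tilting of the Gaussian law gives, for any $\theta'$,
$$\mathbb E_{\theta'}[Z\mid x]=\sum_kv_k\Big\{\frac{\lambda_k'}{\lambda_k}\bar g(\mu_1'+\Sigma'_{1k},\Sigma_{11}')-\bar g(\mu_1',\Sigma_{11}')\Big\}.$$

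Differentiate this at $\theta_{t,v}$ along $u$. The derivatives of $\lambda_k'$ and $\Sigma_{1k}'$ are multiplied by values of $\bar g$ and $\partial_\mu\bar g$ that are uniformly $o(1)$. By Cauchy–Schwarz, they contribute $o(1)$ in total. For the other terms, use $\max_k|\Sigma_{1k}|\to0$, $\sum_kv_k\Sigma_{1k}\to\omega$ and $\partial_s\bar g=\frac12\partial^2_\mu\bar g$. This yields
$$\mathbb E[ZS_u]=\omega\,\mathbb E_0\big[g\,\{(x^\top u_{B,1})s_2+\tfrac12u_{\Sigma,11}s_3\}\big]+o(1).$$
The tilting identity with $g\phi_t$ in place of $g$ gives $\mathbb E[Z\phi_t]=\omega\,\mathbb E_0[g\phi s_1]+o(1)$. Together with (9),
$$CD\ge\mathbb E[Z(\phi_t-S_u)]\ge\omega\,\mathbb E_0g^2-C\omega D-o(1).$$
Hence $D\ge\omega/C-o(1)$. ∎

**Proposition 8 (Information with an unknown direction).** *Draw one vector $v\sim\mathcal N(0,I/(p-1))$, and then $n$ samples from $\theta_{t,v}$. Uniformly for $|t|\le n^{-1/4}$, the Fisher information about $t$ in this mixture is at most*
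$$n\{\sigma_0^2+C_2\,\omega^4n/p+o(1)\}.$$

*Proof.* Reveal the latent columns $W_-=(W_{\cdot2},\dots,W_{\cdot p})$. This can only increase the information, and it makes their counts redundant. Given $w=W_{\cdot1}\in\mathbb R^n$, these columns are independent with law $\mathcal N(0,I_n+\omega^2ww^\top/(p-1))$, which does not involve $t$. Their information about $w$ in a unit direction $\dot w$ is at most
$$\frac{p-1}2\cdot\frac{\omega^4}{(p-1)^2}\,|\dot ww^\top+w\dot w^\top|^2\le\frac{2\omega^4|w|^2}{p-1}.$$

Let $Q$ be the score for $t$ of the Gaussian law of $w$, so that $\|Q\|_4\le C\sqrt n$. Let $\mathcal F$ be generated by the covariates and $Y_{\cdot1}$, and put
$$f=\mathbb E[Q\mid\mathcal F,W_-]-\mathbb E[Q\mid\mathcal F],\qquad\bar f=\mathbb E[f\mid\mathcal F,w].$$
The information about $t$ equals $n(\sigma_0^2+o(1))+\mathbb Ef^2$. By the Cramér–Rao inequality,
$$|\nabla_w\bar f|^2\le\frac{2\omega^4|w|^2}{p-1}\,\mathbb E[f^2\mid\mathcal F,w].$$

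Given $\mathcal F$, the negative log-density of $w$ has Hessian at least $I/2$, and $\bar f$ is centred. The Brascamp–Lieb inequality therefore gives $\mathbb E\bar f^2\le2\,\mathbb E|\nabla_w\bar f|^2$. Since $\mathbb Ef^2=\mathbb E[Q\bar f]$,
$$(\mathbb Ef^2)^2\le Cn\,\frac{\omega^4}p\,\mathbb E[|w|^2f^2].$$
The event $|w|^2\le4n$ is overwhelming, and $\|f\|_4\le C\sqrt n$. It follows that $\mathbb Ef^2\le C\omega^4n^2/p+o(1)$. ∎

**Theorem 2 (Impossibility).** *There is a constant $C$ such that, for every $\varkappa>0$ and every sequence $p\ge\varkappa n$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\theta\in\Theta}\ \frac{n\,\mathbb E_\theta(\hat\tau-\tau(\theta))^2}{\sigma^2(\theta)}\ \ge\ 1+\frac{\min(\varkappa,1)}C .$$
*Moreover, no estimator satisfies $\sqrt n(\hat\tau-\tau(\theta))/\sigma(\theta)\xrightarrow{d}\mathcal N(0,1)$ uniformly over $\Theta$.*

*Proof.* Put $\bar\sigma^2=\sigma_0^2-\omega^2/C_1$ and $\bar I=\sigma_0^2+C_2\omega^4/\varkappa$. Choosing $\omega^2$ as a small constant multiple of $\min(\varkappa,1)$ gives

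$$
\frac{\sigma_0^4}{\bar I\,\bar\sigma^2}\ge1+\frac{\min(\varkappa,1)}C.\tag{10}
$$

Use the mixture of Proposition 8, and give $t$ a squared-cosine prior on $[-n^{-1/4},n^{-1/4}]$. This prior has Fisher information $O(\sqrt n)$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $t$ from below by the inverse of the sum of the prior information and the average data information. The Bayes risk for $\tau=t\sigma_0^2$ is thus at least $(\sigma_0^4/\bar I+o(1))/n$.

We may assume $|\hat\tau|\le K$, so atypical $v$ contribute negligibly to this risk. Proposition 7 and (10) prove the first claim.

Suppose now that uniform normality holds. Let $X_L$ be $\sqrt n\hat\tau$ clipped to $[-L,L]$. In the mixture with $t=s/\sqrt n$, Cauchy–Schwarz gives
$$\Big|\frac d{ds}\mathbb EX_L\Big|\le\{(\bar I+o(1))\,\mathbb EX_L^2\}^{1/2}.$$
Asymptotically, $\sqrt n\hat\tau$ is a mixture of normal laws with mean $s\sigma_0^2$ and variances at most $\bar\sigma^2$. Integrate over $s\in[0,s_0]$, let $n\to\infty$, and then let $L\to\infty$. This yields $\sigma_0^2\le\{\bar I(\bar\sigma^2+s_0^2\sigma_0^4)\}^{1/2}$. Letting $s_0\to0$ contradicts (10). ∎

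**Remark.** When $p\asymp n^a$, Theorems 1 and 2 show that uniformly efficient inference on a regression coefficient is possible if and only if $a<1$. They do not settle intermediate sequences such as $p=n/\log n$. Proposition 7 also shows that fitting each variable separately is not efficient, even in the range of Theorem 1.

## Appendix A. Construction of the Pilot

We prove Proposition 3. Take a bounded number of blocks of $b=\lceil n^\gamma\rceil$ samples. Set $\vartheta=0$ unless every block satisfies $b^{-1}\sum_ix_ix_i^\top\succeq I/(2K)$. This exception has negligible probability and $|\theta|\le C\sqrt p$, so it can be ignored. From now on we condition on designs satisfying the requirement.

Call a bounded quantity $\alpha$ of bounded dimension *accessible* from a set of columns if the following holds for each integer $\ell$. Those columns, in a bounded number of blocks, give an estimator with
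$$\|\hat\alpha-\alpha\|_q\le Cb^{-1/2},\qquad|\mathbb E\hat\alpha-\alpha|\le Cb^{-\ell/2}.$$
Disjoint blocks give independent estimators with these properties.

**Smooth functions.** If $\alpha$ is accessible, so is $\varphi(\alpha)$ for smooth $\varphi$. Since $\alpha$ lies in a known compact set, we may assume that $\varphi$ has bounded derivatives. With independent estimators $\hat\alpha_0,\hat\alpha_1,\dots$, use
$$\sum_{k<\ell}\frac1{k!}D^k\varphi(\hat\alpha_0)[\hat\alpha_1-\hat\alpha_0,\dots,\hat\alpha_k-\hat\alpha_0].$$
Its error is $O(b^{-1/2})$ in $L^q$. Given $\hat\alpha_0$, its mean is the Taylor polynomial of $\varphi$ evaluated at $\alpha$, up to $O(b^{-\ell/2})$ in $L^1$. The Taylor remainder has the same order.

**The vectors $\beta_j$.** In one block, $\hat\nu=b^{-1}\sum_ix_ie^{-o_{ij}}Y_{ij}$ has mean $g(\beta_j)$, where $g(\beta)=b^{-1}\sum_ix_ie^{x_i^\top\beta}$. Its error is $O(b^{-1/2})$ in $L^q$. Maximize $\beta^\top\hat\nu-b^{-1}\sum_ie^{x_i^\top\beta}$ over $|\beta|\le2K^2$, locating the maximizer to within $b^{-1/2}$. By strong concavity, the result $\hat\beta_0$ satisfies both bounds for $\ell=1$.

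To pass from $\ell$ to $\ell+1$, take independent estimators $\hat\beta_1,\dots,\hat\beta_\ell$ of order $\ell$, compute $\hat\nu$ and $g$ on a new block, and form
$$\hat\beta_0+Dg(\hat\beta_0)^{-1}\Big\{\hat\nu-g(\hat\beta_0)-\sum_{k=2}^\ell\frac1{k!}D^kg(\hat\beta_0)[\hat\beta_1-\hat\beta_0,\dots,\hat\beta_k-\hat\beta_0]\Big\}.$$
Its error is again $O(b^{-1/2})$ in $L^q$. By Taylor's formula for $g(\beta_j)$, its bias given $\hat\beta_0$ is at most
$$C\big\{|\hat\beta_0-\beta_j|^{\ell+1}+b^{-\ell/2}(|\hat\beta_0-\beta_j|+b^{-\ell/2})\big\},$$
whose mean is $O(b^{-(\ell+1)/2})$. Thus $\beta_j$, and hence every $1/\lambda_{ij}$, is accessible from column $j$.

**The covariance.** For a sample $i$ in a new block, let $\hat w_i,\hat w_i'$ be independent estimators of $(1/\lambda_{ij})_j$. Put
$$V_i=(Y_i\odot\hat w_i-\mathbf 1)(Y_i\odot\hat w'_i-\mathbf 1)^\top-\operatorname{Diag}(Y_i\odot\hat w_i\odot\hat w_i').$$
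By (1), the entries of $\mathbb EV_i-\Gamma$ are $O(b^{-\ell/2})$. Average $V_i$ over the block, using the same auxiliary blocks for every $i$. Replacing $\hat w_i,\hat w'_i$ by their targets changes each entry by $O(b^{-1/2})$ in $L^q$ and leaves an average of independent variables. So $\Gamma_{jk}$ is accessible from columns $j$ and $k$. The same is then true of the smooth function $H_{jk}=\log(1+\Gamma_{jk})/\Gamma_{jk}$, and $\Sigma=\Gamma\odot H$.

Choose $\ell$ with $b^{-\ell/2}\le n^{-3}$, so that all matrix biases have norm $O(n^{-2})$. Compute all entries of $\hat H$ on the same blocks, and compute a single matrix $V=V_i$ on other blocks. Let $\tilde\Sigma$ be the symmetric part of $V\odot\hat H$. Its bias is $O(n^{-2})$ by independence. For symmetric $A$,
$$\langle A,\tilde\Sigma-\Sigma\rangle=\langle A\odot\hat H,V-\Gamma\rangle+\langle A\odot\Gamma,\hat H-H\rangle .$$
Lemma 1(ii), applied given $\hat H$, bounds the first term in $L^q$ by $C\|A\odot\hat H\|_q\le C|A|$. In the second term, the summands involving column $j$ have total $L^q$ norm at most
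$$C\sum_k|A_{jk}\Gamma_{jk}|\le C|A_{j\cdot}|.$$
Lemma 1(i) therefore bounds that term by $C|A|$ as well.

Finally, put $\tilde B_j=\hat\beta_j-\iota\tilde\Sigma_{jj}/2$ and $\vartheta=(\tilde B,\tilde\Sigma)$. Lemma 1(i) also bounds linear forms of $(\hat\beta_j-\beta_j)_j$. This completes the proof. ∎

## Appendix B. Expansions of Smooth Functions

By scaling, we take $M=1$. Put $\theta^\dagger=\mathbb E\vartheta$. Since $|\theta^\dagger-\theta|\le Cn^{-2}$, it suffices to prove Propositions 4 and 5 with $\theta^\dagger$ in place of $\theta$.

**Localization and variance.** Let $F$ be $1$-smooth at $z$. Let $\zeta_1,\dots,\zeta_N$ be independent copies of an increment $\zeta$ with matrix part $\zeta^A$, and put $z_i=z+\zeta_1+\dots+\zeta_i$. Assume that

$$
\|\langle u,\zeta\rangle\|_q\le Cs|u|,\qquad\|\zeta\|_q\le C\rho^2,\qquad N\|\mathbb E\zeta^A\|_{\rm op}+N\|\mathbb E(\zeta^A)^2\|_{\rm op}\le C\rho^2.\tag{11}
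$$

The matrix Bernstein inequality (Tropp, 2012) concerns independent centred symmetric matrices $A_i$ with $\|A_i\|_{\rm op}\le L$ and $\|\sum\mathbb EA_i^2\|_{\rm op}\le v$. It states that
$$\mathbb P\Big(\Big\|\sum A_i\Big\|_{\rm op}>y\Big)\le2p\exp\{-y^2/(2v+2Ly/3)\}.$$
Apply it after truncating at $|\zeta|\le\rho$. With overwhelming probability, the matrix part of every $z_i-z$ has operator norm at most $\rho\log^2n$.

We may therefore multiply $F$ by a smooth cutoff. Convolve the indicator of the operator norm ball of radius $a/2$ with a product bump function supported on entries of size at most $a/(4p)$. The result equals one on the ball of radius $a/4$, vanishes outside the ball of radius $3a/4$, and has derivatives bounded by powers of $n$.

After this modification, $F$ is globally smooth. At every point used below, its derivatives are bounded by constants, except on an event whose contribution is negligible. A Taylor remainder of order $L$ in boundedly many increments is thus $O(\rho^L)$ in $L^2$. We take $L$ to be a constant so large that all remainders contribute $O(n^{-2})$ in total.

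The Efron–Stein inequality gives $\operatorname{Var}F(z_N)\le N\,\mathbb E|F(z_{N-1}+\zeta)-F(z_{N-1})|^2$, where the variance of a vector is the trace of its covariance. For any linear map $\mathcal A$, (11) and Minkowski's inequality give $\|\mathcal A\zeta\|_4\le Cs|\mathcal A|$. Given $z_{N-1}$, the $k$th Taylor term therefore has $L^2$ norm at most $Cs\rho^{k-1}|D^kF(z_{N-1})|$. Hence

$$
\operatorname{Var}F(z_N)\le CNs^2\big\{\mathbb E|DF(z_{N-1})|^2+\rho^2\big\}+O(n^{-2}).\tag{12}
$$

The argument is unchanged if a linear function is subtracted from $F$.

**Proof of Proposition 4.** Take $z=\theta^\dagger$, $\xi=\vartheta-\theta^\dagger$ and $\zeta=\xi/N$. Proposition 3 gives $\|\xi\|_q\le Cp$. It also gives $\mathbb E|\xi^Aa|^2\le Cp$ for unit vectors $a$. By (3), condition (11) holds with $s=1/N$, and the operator norm bound follows.

If $\xi'$ is an independent copy of $\xi$, the moment tensors $m_k=\mathbb E\xi^{\otimes k}$ satisfy
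$$|m_k|^2=\mathbb E\langle\xi,\xi'\rangle^k\le Cp^k .$$
In particular, $m_1=0$ and $|m_k|\le Cp^{k-1}$ for $k\ge2$.

Define $\mathcal TF=\mathbb EF(\cdot+\xi/N)$, so that $\mathbb EF(\bar\vartheta_N)=\mathcal T^NF(z)$. Newton's formula reads

$$
\mathcal T^N=\sum_{j<J}\binom Nj(\mathcal T-1)^j+\sum_{i=0}^{N-J}\binom{N-1-i}{J-1}\mathcal T^i(\mathcal T-1)^J.\tag{13}
$$

The weights in the second sum add up to $\binom NJ$. Write $(\mathcal T-1)^jF$ as an expected $j$th difference along independent increments, and expand it to order $L$. Monomials that omit an increment cancel, and those linear in an increment have mean zero. Up to the remainder, what is left is a bounded number of terms
$$N^{-k}\,D^kF\Big[\frac{m_{k_1}}{k_1!}\otimes\dots\otimes\frac{m_{k_j}}{k_j!}\Big],\qquad k_l\ge2,\quad k=k_1+\dots+k_j .$$
Each is $O(N^{-k}p^{k-j})$, with $k\ge2j$. The second sum in (13) is therefore $O((p/N)^J)$. The first is a polynomial in $1/N$ of bounded degree, with constant term $F(z)$ and $r$th coefficient $O(p^r)$. By (3),
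$$\mathbb EF(\bar\vartheta_N)=F(z)+\sum_{r=1}^{J-1}\frac{b_r}{N^r}+O(1/n),\qquad|b_r|\le Cp^r,$$
where the $b_r$ do not depend on $N$. The same expansion holds with $N/l$ in place of $N$, for $l\le J$.

The bias of the plug-in estimator is thus $O(p/N)$, and (12) bounds its variance by $C/N$. This proves (a).

The jackknife weights sum to one and annihilate $l^r$ for $1\le r<J$, so $\widehat F$ has bias $O(1/n)$. Part (a) applied to $\nabla F$, together with $\|\zeta\|_2\le C\rho$, gives $\|\nabla F(z_{N-1})-\nabla F(z)\|_2\le C\rho$. Now apply (12) to $F-\langle\nabla F(z),\cdot\rangle$ at each sample size $N/l$. Each variance is $O(\rho^2/N)$, which proves (b). ∎

**Proof of Proposition 5.** From nine pilots, form
$$\vartheta^\circ=(\vartheta_1+\dots+\vartheta_8-2\vartheta_9)/6 .$$
It has mean $\theta^\dagger$ and satisfies the bounds of Proposition 3. Its third central moment tensor vanishes, because $8+(-2)^3=0$. Take $3N$ independent copies $\vartheta_i^\circ,\vartheta_i',\vartheta_i''$ of it, and set
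$$\xi_i^\sharp=\frac{\mathcal L(\vartheta_i'-\vartheta_i'')}{\sqrt2},\qquad\hat\nu=\frac1N\sum_i\mathcal L\vartheta_i^\circ,\qquad\hat A=\kappa I-\frac1{N^2}\sum_i\xi_i^\sharp\xi_i^{\sharp\top}.$$
Put $\xi_i=\mathcal L(\vartheta_i^\circ-\theta^\dagger)$. Then $(\hat\nu,\hat A)=z_N$, with
$$z=(\mathcal L\theta^\dagger,\kappa I),\qquad\zeta=(\xi/N,\ -\xi^\sharp\xi^{\sharp\top}/N^2).$$

Let $\ell=\sqrt p\log^2n$, so that $\ell^2/N\le\rho^2$. The vectors $\xi$ and $\xi^\sharp$ are independent and centred, and they have the same covariance. Their unit linear forms have $L^q$ norm at most $C\ell$. Their Euclidean norms have $L^q$ norm at most $C\ell\sqrt p\le C\ell^2$. It follows that
$$\|\xi^{\sharp\top}A\xi^\sharp\|_q\le C\ell^3|A|,\qquad\|\mathbb E\xi^\sharp\xi^{\sharp\top}\|_{\rm op}\le C\ell^2,\qquad\|\mathbb E(\xi^\sharp\xi^{\sharp\top})^2\|_{\rm op}\le C\ell^6 .$$
So (11) holds with $s=\ell/N$, and (12) gives $\operatorname{Var}\Phi_f(z_N)\le C\rho^2$.

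For the bias, expand each of the $N$ differences $\mathbb E[\Phi_f(z_{i-1}+\zeta_i)-\Phi_f(z_{i-1})]$. Use $\nabla_A\Phi_f=\frac12\nabla_\nu^2\Phi_f$, and group the terms by their order $k$ in $\nabla_\nu$. The term of order $k$ is
$$N^{-k}\sum_{2j\le k}\frac{(-1/2)^j}{(k-2j)!\,j!}\,\big\langle\mathbb E\nabla^k_\nu\Phi_f(z_{i-1}),\ \mathbb E\xi^{\otimes(k-2j)}\otimes\mathbb E(\xi^\sharp)^{\otimes2j}\big\rangle .$$
Order one vanishes by centring, and order two by equality of the covariances. Order three vanishes by centring and by the choice of $\vartheta^\circ$.

For the higher orders, $|\mathbb E\xi^{\otimes k}|^2=\mathbb E\langle\xi,\xi'\rangle^k\le C\ell^{3k}$, and likewise for $\xi^\sharp$. Every summand with $k\ge4$ is therefore at most $C(\ell^{3/2}/N)^k\le C\ell^6/N^4$. Summing over the $N$ increments bounds the bias by $C(\ell^2/N)^3+O(n^{-2})\le C\rho$. ∎
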